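\documentclass[journal,draftcls,onecolumn,12pt,twoside]{IEEEtran}

\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cls}[1]{\langle #1 \rangle}
\newcommand{\all}{\mathrm{all}}

\allowdisplaybreaks

\begin{document}

\title{An Elementary Derivation of the Stationary Age of Information
in the Multi-Source FCFS M/GI/1 Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Several independent Poisson sources send status updates to their
monitors through one stable first-come first-served (FCFS) queue,
each source having its own general service time distribution.
Inoue and Takine found the Laplace-Stieltjes transform (LST) of the
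stationary age of information (AoI) of a source in this model.
Their proof combines a general relation between the AoI and the peak
AoI with the double transform of the transient M/GI/1 workload.
We give a short proof of their theorem, under the same assumptions,
that quotes neither result. The stationary AoI is distributed as the
reception time of the first packet that the source generates after
time zero. The position of this packet among all arrivals is
geometric, and so a single step of Lindley's recursion gives a linear
equation for the required transform. The only queueing formula quoted
is that of Pollaczek and Khinchine. The mean AoI follows in a few
further lines.
\end{abstract}

\section{Introduction}

Suppose that several sensors report to remote monitors over a shared
link, so that the packets of each sensor wait behind those of the
others. How up to date a monitor is can be measured by the age of
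information (AoI) \cite{Kaul12,Yates21}, namely
\[
A_t = t - \eta_t,
\]
where $\eta_t$ is the time stamp of the newest packet that the monitor
has received by time $t$. The basic model of such a link is the
multi-source first-come first-served (FCFS) M/GI/1 queue.

For a single source, the stationary distribution of the AoI was
obtained in \cite{Inoue19} from a general formula that expresses it
through the distributions of the system delay and the peak AoI. For
several sources, the mean AoI in the M/M/1 case was studied in
\cite{Yates19,Moltafet20,Kaul20}, and \cite{Moltafet20} gave
approximations for general service times. Inoue and Takine
\cite{InoueTakine24} settled the M/GI/1 case with an explicit
Laplace-Stieltjes transform (LST).

Besides the Pollaczek-Khinchine formula, their proof rests on two
results. The general formula of \cite{Inoue19} reduces the problem to
the peak AoI. The double transform of the transient M/GI/1 workload
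\cite[p.~83]{Takagi91} then describes the queue between consecutive
packets of the source under study. Inoue and Mandjes
\cite{InoueMandjes24} take the same route in a more general model, in
which that source is a renewal process. They remark that the
intervening packets of the other sources prevented them from using
Lindley's recursion, the main tool in the single-source case
\cite[Remark~7]{InoueMandjes24}.

Our aim is to show that, when all sources are Poisson, one step of
Lindley's recursion \cite{Lindley52} is enough to prove the theorem of
\cite{InoueTakine24}. We follow a single packet, the first one that
the source generates after time zero, whose reception time is
distributed as the stationary AoI. The main point is that the position
of this packet among all arrivals after time zero is geometric.
Consequently, either it is the first arrival, or the arrival time and
waiting time of the packet just ahead of it have \textit{the same
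joint law} as its own have unconditionally. Lindley's recursion
therefore closes after one step, however many packets intervene. The
proof needs no peak AoI, no conversion of packet averages into time
averages, and no analysis of the workload in continuous time.

Two of the ingredients are borrowed. Champati, Al-Zubaidy, and Gross
\cite[Lemma~2]{Champati19} expressed the tail of the AoI through the
first packet generated after a given instant, for periodic arrivals.
Cao \cite[Sec.~V-A]{Cao26} states the resulting equality in
distribution for a slotted finite-buffer queue. Both use it to obtain
bounds, and Lemma \ref{lemma:forward} below is the same observation in
the present model. A related decomposition is read off from the final
transform in \cite[Remark~4]{InoueMandjes24}. Secondly, transforming
Lindley's recursion and fixing an unknown constant at a zero of a
coefficient are classical techniques of transient queueing analysis;
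see \cite{Takacs62}, and \cite{Bertsimas91} for a two-dimensional
Lindley process.

Section \ref{sec:model} fixes the model and the notation. Section
\ref{sec:analysis} derives the LST and the mean of the AoI, and
Section \ref{sec:conclusion} sums up.

\section{Model}\label{sec:model}

Our notation follows \cite{InoueTakine24}. In particular,
$f_Y^*(s) = \E[e^{-sY}]$ is the LST of a non-negative random variable
$Y$.

A single FCFS server with an infinite buffer is fed by $K$ sources.
Packets of source $k$ ($k = 0,1,\ldots,K-1$) are generated, and join
the queue, at the points of a Poisson process of rate
$\lambda^{\cls{k}} > 0$. Their service times are distributed as a
non-negative random variable $H^{\cls{k}}$. All arrival processes and
service times are independent. A packet is received by its monitor
when its service ends.

As the sources may be relabeled, it is enough to study source $0$. We
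write $\lambda = \lambda^{\cls{0}}$ and $H = H^{\cls{0}}$, and we merge
the other sources into one Poisson stream with rate $\lambda^+$ and
service time $H^+$:
\[
\lambda^+ = \sum_{k=1}^{K-1}\lambda^{\cls{k}},
\qquad
\lambda^+ f_{H^+}^*(s)
= \sum_{k=1}^{K-1}\lambda^{\cls{k}} f_{H^{\cls{k}}}^*(s).
\]
(If $K = 1$, take $\lambda^+ = 0$ and $H^+ = 0$.) Put
$\lambda^{\all} = \lambda + \lambda^+$, $\rho = \lambda\E[H]$, and
$\rho^+ = \lambda^+\E[H^+]$. Throughout, $\rho + \rho^+ < 1$ and the
system is in its stationary regime on the time axis $\mathbb{R}$.

Let $\alpha_n$ and $\beta_n$ ($n \in \mathbb{Z}$) be the generation and
reception times of the $n$th packet of source $0$, numbered so that
$\alpha_{-1} < 0 \leq \alpha_0$. Under FCFS the sequence $(\beta_n)$ is
non-decreasing, and the AoI of source $0$ is
\begin{equation}
A_t = t - \alpha_n,
\quad
\beta_n \leq t < \beta_{n+1}.
\label{eq:A-def}
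\end{equation}
We write $A$ for a random variable with the common distribution of the
$A_t$. The packet generated at $\alpha_0$ is called the
\textit{tagged packet}. If $W_0$ and $H_0$ are its waiting and service
times, then
\begin{equation}
\beta_0 = \alpha_0 + W_0 + H_0,
\label{eq:beta0}
\end{equation}
where $H_0$ is distributed as $H$ and is independent of
$(\alpha_0,W_0)$.

Define
\begin{equation}
\phi(s) = s - \lambda^+ + \lambda^+ f_{H^+}^*(s),
\quad s \geq 0.
\label{eq:phi}
\end{equation}
We have $\phi(0) = 0$ and
$\phi'(s) = 1 - \lambda^+\E[H^+e^{-sH^+}] \geq 1 - \rho^+ > 0$. Hence
$\phi$ maps $[0,\infty)$ onto itself and has a continuous increasing
inverse, which we denote by $\psi$.

Finally, let $W$ be the unfinished work just before time $0$. It is
determined by the earlier input, and so it is independent of the input
on $[0,\infty)$. Since all packets together form an ordinary M/GI/1
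queue, $W$ has the stationary waiting time distribution, given by the
Pollaczek-Khinchine formula \cite[Ch.~VIII]{Asmussen03}:
\begin{equation}
f_W^*(s) = \frac{(1-\rho-\rho^+)s}{\phi(s) - \lambda + \lambda f_H^*(s)}
\quad (s > 0),
\qquad
\E[W] = \frac{\lambda\E[H^2] + \lambda^+\E[(H^+)^2]}{2(1-\rho-\rho^+)}.
\label{eq:PK}
\end{equation}
The stationary system delay $D$ of source $0$ has the LST
$f_D^*(s) = f_W^*(s)f_H^*(s)$.

\section{Elementary Analysis of the AoI Distribution}
\label{sec:analysis}

We begin by reducing the problem to the tagged packet
(cf.\ \cite{Champati19,Cao26}).

\begin{lemma}
\label{lemma:forward}
The stationary AoI $A$ has the same distribution as $\beta_0$.
\end{lemma}
\begin{proof}
Let $x \geq 0$. By (\ref{eq:A-def}), $A_x \leq x$ holds exactly when
the packet displayed at time $x$ was generated at or after time $0$,
that is, when $\beta_0 \leq x$. Hence
$\Pr(A \leq x) = \Pr(A_x \leq x) = \Pr(\beta_0 \leq x)$.
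\end{proof}

In view of (\ref{eq:beta0}), we fix $s > 0$ and consider
\[
g(\theta) = \E\bigl[e^{-s\alpha_0 - \theta W_0}\bigr],
\quad \theta > 0.
\]

\begin{lemma}
\label{lemma:linear}
There is a constant $c$, which depends on $s$ but not on $\theta$,
such that
\begin{equation}
\{s + \lambda - \phi(\theta)\}\, g(\theta)
= \lambda f_W^*(\theta) - c\theta,
\quad \theta > 0.
\label{eq:linear}
\end{equation}
\end{lemma}
\begin{proof}
Number the arrivals of all sources after time $0$ as $1,2,\ldots$.
The gaps $\tau_1,\tau_2,\ldots$ before them, the first measured from
time $0$, are i.i.d.\ exponential with rate $\lambda^{\all}$. Each
arrival independently belongs to source $0$ with probability
$p = \lambda/\lambda^{\all}$, so the position $N$ of the tagged packet
satisfies $\Pr(N = n) = p(1-p)^{n-1}$ ($n \geq 1$). We may take the
service times of arrivals $1,\ldots,N-1$ from an infinite sequence
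$H_1^+,H_2^+,\ldots$ of i.i.d.\ copies of $H^+$, with $W$, $N$,
$(\tau_j)$, and $(H_j^+)$ independent.

Starting from $T_0 = 0$ and $Y_0 = W$, run Lindley's recursion for all
$j \geq 1$:
\[
T_j = T_{j-1} + \tau_j,
\qquad
X_j = \max(Y_{j-1} - \tau_j,\, 0),
\qquad
Y_j = X_j + H_j^+.
\]
These sequences are independent of $N$. For $j \leq N$, the $j$th
arrival occurs at $T_j$ and has waiting time $X_j$, so that
$(\alpha_0,W_0) = (T_N,X_N)$. We relate $g$ in two ways to
\[
h(\theta) = \E\bigl[e^{-sT_{N-1} - \theta Y_{N-1}}\bigr].
\]

First, $N-1$ equals $0$ with probability $p$, and given that it is
positive, it is distributed as $N$. Since $H_j^+$ is independent of
$(T_j,X_j)$, this gives
\begin{equation}
h(\theta) = p f_W^*(\theta) + (1-p) f_{H^+}^*(\theta)\, g(\theta).
\label{eq:geometric}
\end{equation}

Second, $\tau_N$ is exponential with rate $\lambda^{\all}$ and
independent of $(T_{N-1},Y_{N-1})$. Put $\mu = s + \lambda^{\all}$.
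For $y \geq 0$, splitting the range of integration at $t = y$ shows
that
\begin{equation}
(\mu - \theta)\int_0^{\infty} e^{-\mu t - \theta\max(y-t,\,0)}\,\dd t
= e^{-\theta y} - \frac{\theta}{\mu}\, e^{-\mu y}.
\label{eq:integral}
\end{equation}
Set $y = Y_{N-1}$, multiply by $\lambda^{\all}e^{-sT_{N-1}}$, and take
expectations. With $c = \lambda^{\all}h(\mu)/\mu$, the result is
\begin{equation}
(\mu - \theta)\, g(\theta) = \lambda^{\all} h(\theta) - c\theta.
\label{eq:one-step}
\end{equation}

Substituting (\ref{eq:geometric}) into (\ref{eq:one-step}) yields
(\ref{eq:linear}), because
$\mu - \theta - \lambda^+ f_{H^+}^*(\theta) = s + \lambda - \phi(\theta)$.
\end{proof}

The theorem now follows from two choices of $\theta$. Its second
expression is the one stated in \cite[Theorem~1]{InoueTakine24}.

\begin{theorem}
\label{thm:LST}
In the stationary multi-source FCFS M/GI/1 queue with
$\rho + \rho^+ < 1$, the AoI of source $0$ satisfies, for every $s > 0$,
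\begin{align}
f_A^*(s)
&=
\frac{\lambda f_H^*(s)}{s + \lambda - \phi(s)}
\left\{
f_W^*(s) - \frac{s f_W^*(\psi(s+\lambda))}{\psi(s+\lambda)}
\right\}
\label{eq:LST-short}
\\
&=
\frac{\lambda f_H^*(s)}{s + \lambda - \phi(s)}
\left\{
f_W^*(s) - (1-\rho-\rho^+)
+ \frac{\lambda f_D^*(\psi(s+\lambda))}{\psi(s+\lambda)}
\right\}.
\label{eq:LST}
\end{align}
\end{theorem}
\begin{proof}
Lemma \ref{lemma:forward} and (\ref{eq:beta0}) give
$f_A^*(s) = f_H^*(s)g(s)$. Let $\sigma = \psi(s+\lambda) > 0$. As $g$
is bounded, the left-hand side of (\ref{eq:linear}) vanishes at
$\theta = \sigma$, and so $c = \lambda f_W^*(\sigma)/\sigma$. Taking
$\theta = s$ in (\ref{eq:linear}) and dividing by
$s + \lambda - \phi(s) \geq \lambda$ proves (\ref{eq:LST-short}).
Finally, (\ref{eq:PK}) evaluated at $\sigma$ reads
\[
s f_W^*(\sigma) + \lambda f_D^*(\sigma) = (1-\rho-\rho^+)\sigma,
\]
which turns (\ref{eq:LST-short}) into (\ref{eq:LST}).
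\end{proof}

\begin{remark}
Because $\alpha_0$ is exponential, $g(\theta)/\lambda$ is a value of
the double transform quoted in \cite{InoueTakine24}, with initial
workload $W$ in place of $D$. The two relations (\ref{eq:geometric})
and (\ref{eq:one-step}) thus supply all the transient analysis that
the theorem requires.
\end{remark}

\begin{remark}
The transform in (\ref{eq:PK}) comes from the same integral. Applying
(\ref{eq:integral}) with $\mu = \lambda^{\all}$ to Lindley's recursion
for the stationary waiting times of all packets gives
$\{\phi(\theta) - \lambda + \lambda f_H^*(\theta)\}f_W^*(\theta)
= c'\theta$ for a constant $c'$. Dividing by $\theta$ and letting
$\theta \to 0+$ shows that $c' = 1-\rho-\rho^+$.
\end{remark}

In (\ref{eq:LST-short}), the term containing $\psi$ carries a factor
$s$. The mean AoI \cite[Corollary~1]{InoueTakine24} can therefore be
found without the derivatives of $\psi$ and $f_D^*$ that are computed
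in the appendix of \cite{InoueTakine24}.

\begin{corollary}
\label{cor:mean}
Under the assumptions of Theorem \ref{thm:LST}, let
$\gamma = \psi(\lambda)$, the unique positive root of
$x - \lambda - \lambda^+ + \lambda^+ f_{H^+}^*(x) = 0$. Then
\begin{equation}
\E[A]
=
\frac{\lambda\E[H^2] + \lambda^+\E[(H^+)^2]}{2(1-\rho-\rho^+)}
+ \E[H] + \frac{\rho^+}{\lambda}
+ \frac{1-\rho-\rho^+}{\lambda f_H^*(\gamma)},
\label{eq:mean}
\end{equation}
where both sides are infinite if one of the second moments is.
\end{corollary}
\begin{proof}
The right-hand side of (\ref{eq:LST-short}) is the product of
$f_H^*(s)$, $\lambda/\{\lambda + \lambda^+(1 - f_{H^+}^*(s))\}$, and the
expression in braces. As $s \to 0+$, each of these factors $u(s)$
tends to $1$, and $\{1-u(s)\}/s$ tends respectively to
\[
\E[H],
\qquad
\frac{\rho^+}{\lambda},
\qquad
\E[W] + \frac{f_W^*(\gamma)}{\gamma}.
\]
Hence $\E[A] = \lim_{s \to 0+}\{1 - f_A^*(s)\}/s$ is the sum of these
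three limits. Evaluating the last one by (\ref{eq:PK}), with
$\phi(\gamma) = \lambda$, gives (\ref{eq:mean}).
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have given an elementary proof of the formulas of Inoue and Takine
for the LST and the mean of the stationary AoI in the stable
multi-source FCFS M/GI/1 queue. The AoI is distributed as the
reception time of one tagged packet, and the geometric position of
that packet reduces Lindley's recursion to the linear equation
(\ref{eq:linear}). The whole calculation consists of the integral
(\ref{eq:integral}), which already underlies the Pollaczek-Khinchine
formula, and the evaluation of (\ref{eq:linear}) at two points.

\begin{thebibliography}{99}

\bibitem{Kaul12}
S. K. Kaul, R. D. Yates, and M. Gruteser,
``Real-Time Status: How Often Should One Update?''
in \textit{Proc.\ of IEEE INFOCOM 2012}, pp.\ 2731--2735, 2012.

\bibitem{Yates21}
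R. D. Yates, Y. Sun, D. R. Brown, S. K. Kaul, E. Modiano, and S. Ulukus,
``Age of Information: An Introduction and Survey,''
\textit{IEEE J. Sel.\ Areas Commun.}, vol.\ 39, no.\ 5,
pp.\ 1183--1210, 2021.

\bibitem{Inoue19}
Y. Inoue, H. Masuyama, T. Takine, and T. Tanaka,
``A General Formula for the Stationary Distribution of the Age of
Information and Its Application to Single-Server Queues,''
\textit{IEEE Trans.\ Inf.\ Theory}, vol.\ 65, no.\ 12,
pp.\ 8305--8324, 2019.

\bibitem{Yates19}
R. D. Yates and S. K. Kaul,
``The Age of Information: Real-Time Status Updating by Multiple Sources,''
\textit{IEEE Trans.\ Inf.\ Theory}, vol.\ 65, no.\ 3,
pp.\ 1807--1827, 2019.

\bibitem{Moltafet20}
M. Moltafet, M. Leinonen, and M. Codreanu,
``On the Age of Information in Multi-Source Queueing Models,''
\textit{IEEE Trans.\ Commun.}, vol.\ 68, no.\ 8, pp.\ 5003--5017, 2020.

\bibitem{Kaul20}
S. K. Kaul and R. D. Yates,
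``Timely Updates by Multiple Sources: The M/M/1 Queue Revisited,''
arXiv:2002.02817, 2020.

\bibitem{InoueTakine24}
Y. Inoue and T. Takine,
``Exact Analysis of the Age of Information in the Multi-Source M/GI/1
Queueing System,'' arXiv:2404.05167, 2024.

\bibitem{Takagi91}
H. Takagi,
\textit{Queueing Analysis: Vacation and Priority Systems, Part 1},
Elsevier, Amsterdam, 1991.

\bibitem{InoueMandjes24}
Y. Inoue and M. Mandjes,
``Characterizing the Age of Information with Multiple Coexisting Data
Streams,'' arXiv:2404.15623, 2024.

\bibitem{Lindley52}
D. V. Lindley,
``The Theory of Queues with a Single Server,''
\textit{Proc.\ Cambridge Philos.\ Soc.}, vol.\ 48, no.\ 2,
pp.\ 277--289, 1952.

\bibitem{Champati19}
J. P. Champati, H. Al-Zubaidy, and J. Gross,
``Statistical Guarantee Optimization for AoI in Single-Hop and Two-Hop
FCFS Systems with Periodic Arrivals,'' arXiv:1910.09949, 2019.

\bibitem{Cao26}
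D. Cao,
``A Recursive Characterization of Age of Information in G/G/1/C
Queues,'' arXiv:2612.28057, 2026.

\bibitem{Takacs62}
L. Tak\'acs,
\textit{Introduction to the Theory of Queues},
Oxford University Press, New York, 1962.

\bibitem{Bertsimas91}
D. J. Bertsimas, J. Keilson, D. Nakazato, and H. Zhang,
``Transient and Busy Period Analysis of the GI/G/1 Queue as a Hilbert
Factorization Problem,''
\textit{J. Appl.\ Probab.}, vol.\ 28, pp.\ 873--885, 1991.

\bibitem{Asmussen03}
S. Asmussen,
\textit{Applied Probability and Queues}, 2nd ed.,
Springer, New York, 2003.

\end{thebibliography}

\end{document}
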